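# An exponential threshold on the gain for robustness of nonlinear PI control to ignored actuator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the gain $\beta(z)\cos z$ of a nonlinear PI controller must grow to tolerate an ignored first-order actuator. The plant is scalar, with unknown control direction and a nonlinearity in a sector $[\alpha_1,\alpha_2]$, $\alpha_1<\alpha_2$. The known sufficient condition requires superexponential growth. For eventually convex, superlinear $\beta$ with a finite rate $c=\lim\beta'/\beta$, we show that the threshold is exponential growth. If $c=0$, one smooth time-invariant nonlinearity in the sector produces an unbounded solution for every sufficiently small actuator time constant $\epsilon$. If $c>0$, regulation holds whenever $\epsilon[\lambda+\alpha_2+\Theta(c)(\alpha_2-\alpha_1)]<1$, where $\lambda$ is the integral weight and $\Theta$ is an explicit series. No smaller constant can replace $\Theta(c)$, and the bound is asymptotically exact as $c\to0$.

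## 1 Introduction

An unknown control direction is usually handled with a Nussbaum function (NF) [1]. This is a continuous gain $\kappa$ whose mean $z^{-1}\int_0^z\kappa$ is unbounded above and below as $z\to\infty$. Georgiou and Smith [2] showed that a fast parasitic lag can make the classical scheme diverge. The nonlinear PI method of Ortega, Astolfi and Barabanov [3] adds a proportional term to the argument of the gain:
$$u_{nom}=\kappa(z)y,\qquad z=\tfrac12y^2+w,\qquad w=\lambda\int_0^ty^2(s)\,ds,\qquad\lambda>0.\tag{1}$$

Psillakis studied the robustness of (1) in two papers. In [4] the lag is at the output, and every NF tolerates a fast enough lag if the sector of the nonlinearity is narrow compared with $\lambda$. In [5] the lag is in the actuator:
$$\dot y=f(y)+bu,\qquad\epsilon\dot u=u_{nom}-u,\qquad b\ne0,\ \epsilon>0,\tag{2}$$
$$f(y)=\alpha(y)y,\qquad\alpha_1\le\alpha(y)\le\alpha_2.\tag{3}$$
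For linear $f$, every NF gives boundedness and regulation if
$$\epsilon(\lambda+\alpha_2)<1\tag{4}$$
[5, Corollary 1]. For nonlinear $f$, the same conclusion is proved under (4) for $\kappa(z)=\beta(z)\cos z$ with $\beta\in\mathcal K_\infty$ and
$$\lim_{z\to\infty}\big[\beta(z+s)/z-M\beta(z)\big]=+\infty\qquad\text{for all }s,M>0\tag{5}$$
[5, Theorem 1]. Condition (5) excludes all polynomial and exponential gains. To our knowledge, it has not been decided whether any growth beyond the NF property is needed. Stronger properties have been introduced for time-varying control coefficients [6], but in (2) the coefficient is constant.

In this note we determine *how far (5) can be weakened* for regularly growing gains (Assumption 1). Let $c=\lim\beta'/\beta$, $q=e^{-\pi c}$, $\delta=\alpha_2-\alpha_1$ and
$$\Theta(c)=\sum_{j\ge1}\Big(\sqrt{1+q^{2j-1}}-\sqrt{1-q^{2j}}\Big).\tag{6}$$
Thus $\Theta(0)=\infty$, $\Theta(c)<\infty$ for $c>0$, and $\Theta(c)\to0$ as $c\to\infty$.

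Section 2 shows that every rate $c>0$ suffices if $\lambda+\alpha_2$ in (4) is replaced by $\lambda+\alpha_2+\Theta(c)\delta$. Section 3 contains the main result, a counterexample which matches this bound when $\lambda\sqrt c/\delta$ is small and $c$ is bounded. For $c=0$, which includes the usual gain $z^2\cos z$, the counterexample applies to every $\delta>0$ and all $\epsilon,\lambda$ satisfying (4).

### 1.1 Nonlinear PI control: the closed loop as an oscillator

Throughout, $f$ is continuous and the following holds.

**Assumption 1.** $\kappa(z)=\beta(z)\cos z$, where $\beta\in C^1[0,\infty)$ is strictly increasing and $\beta(0)=0$. The derivative $\beta'$ is eventually nondecreasing and tends to infinity. The limit $c=\lim_{z\to\infty}\beta'(z)/\beta(z)$ exists and is finite.

Examples are $z^m$ with $m>1$ and $ze^{\sqrt z}$, which have rate $0$, and $e^{cz}-1$ with $c>0$.

Put
$$k=-\frac b\epsilon\kappa,\quad K(z)=\int_0^zk,\quad\gamma=\frac1\epsilon-\lambda-\alpha_2,\quad p=bu+(\lambda+\alpha_2)y,\quad a=\alpha_2-\alpha(y)\in[0,\delta].$$
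With the bounded coefficient $r_1=(\lambda+\alpha_2)(1/\epsilon-\lambda-a)$, the closed loop becomes
$$\dot y=p-(\lambda+a)y,\qquad\dot z=y(p-ay),\qquad\dot p=-\gamma p-k(z)y+r_1y.\tag{7}$$
The energy $H=p^2/2+K(z)$ is the function used in [5], up to scaling and terms in $y^2$ and $z$. It satisfies
$$\dot H=-\gamma p^2-ak(z)y^2+r_1yp.\tag{8}$$
So the nonlinearity can supply energy wherever the potential $K$ slopes downwards. The local maxima of $K$ are the *crests* $z_n=2\pi n-\frac\pi2\operatorname{sgn}b$, $n\ge1$, and
$$k(z_n+x)=-\frac{|b|}\epsilon\beta(z_n+x)\sin x.$$
Let $B_n=K(z_n)$ and
$$U(x)=e^{cx}(\cos x-c\sin x),\qquad U'(x)=-(1+c^2)e^{cx}\sin x,\qquad U(-j\pi)=(-q)^j.$$

**Lemma 1.** *As $n\to\infty$, we have $B_n\sim|b|\beta(z_n)/(\epsilon(1+c^2))$, $B_n-B_{n-1}\to\infty$ and $B_n/z_n\to\infty$. Locally uniformly in $x$,*
$$K(z_n+x)/B_n\to U(x),\qquad k(z_n+x)/B_n=(1+o(1))U'(x).$$
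*If $c>0$, both quotients are $O(e^{cx/2})$ on $[-z_n,0]$.*

*Proof.* We have $\beta(z+x)/\beta(z)\to e^{cx}$ locally uniformly, and
$$B_n=\frac{|b|}\epsilon\int_0^{z_n}\beta(z_n-s)\sin s\,ds.$$
If $c>0$, then $\beta(z)e^{-cz/2}$ eventually increases to infinity. This gives the last assertion and, by dominated convergence, the first. If $c=0$, integration by parts and the second mean value theorem show that the integral is $\beta(z_n)+O(1+\beta'(z_n))\sim\beta(z_n)$. Finally,
$$B_n-B_{n-1}=\frac{|b|}\epsilon\int_0^\pi[\beta(z_n-s)-\beta(z_n-s-\pi)]\sin s\,ds\to\infty.$$
The remaining assertions follow. ∎

When a large $n$ is fixed, we write
$$x=z-z_n,\qquad\omega=\sqrt{B_n},\qquad\rho=\omega^{-2/3},\qquad L=K(z_n-\rho)=B_n-O(\omega^{2/3}).$$
Let $x_*=-\pi+\operatorname{arccot}c$ be the zero of $U$ in $(-\pi,0)$. Then $K\le B_{n-1}$ for $x\le x_*$. The limiting speed at normalized energy $h$ is
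$$P(x,h)=\sqrt{2\max\{h-U(x),0\}}.$$
The letter $C$ denotes positive constants that depend only on an upper bound for $c$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all system data, but not on the solution.

A solution is *regulated* if it exists for all $t\ge0$, all its signals are bounded, and $y,u,u_{nom}\to0$.

**Lemma 2.** *A maximal solution is regulated if $z$ is bounded, and also if $(y,u)$ is bounded.*

*Proof.* If $z$ is bounded, then so are $y$, $u_{nom}$, $u$ and $\dot y$, and $y\in\mathcal L_2$. Barbalat's lemma gives $y\to0$, hence $u_{nom},u\to0$.

Suppose that $(y,u)$ is bounded and $z$ is not. With $\zeta=bu+y/\epsilon$,
$$\dot\zeta=(\alpha/\epsilon-k)y,\qquad\dot y=\zeta+(\alpha-1/\epsilon)y,\tag{9}$$
so $\frac d{dt}(\zeta y)\ge(-k-O(1))y^2$. Take an interval on which $z$ passes from $z_n+1$ to $z_n+2$ and stays between these values. On it, either $w$ gains at least $1/2$ or the Lipschitz function $y^2$ gains at least $1$. Hence $\int y^2$ over this interval is bounded below independently of $n$. Since $-k\to\infty$ there, $\zeta y$ is unbounded, a contradiction. ∎

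## 2 Nonlinear PI control: regulation with exponential gains

**Theorem 1.** *Consider the closed loop (1)–(3) under Assumption 1. If*

*(i) $c>0$,*

*(ii) $\epsilon[\lambda+\alpha_2+\Theta(c)\delta]<1$,*

*then every solution is regulated.*

**Remark 1.** The proof adds to the energy of [5] a cross term whose coefficient depends on $z$. It never differentiates $f$, so it also covers continuous time-varying nonlinearities in the sector.

*Proof.* We show that $z$ stays below $z_n-\rho$ when $n$ is large. Write $k_\pm=\max\{\pm k,0\}$ and define, on $[0,z_n-\rho)$,
$$Q(z)=\sqrt{2(L-K(z))},\qquad G(z)=\int_z^{z_n-\rho}\frac{k_-}{Q}.$$
Then $G=0$ for $x\ge-\pi$. Since $q<1$, $Q$ is of exact order $\omega$ for $x\le x_*$. We claim that, uniformly,
$$G\le(\Theta+o(1))Q.\tag{10}$$

By Lemma 1 and dominated convergence, $G/Q$ converges uniformly for $x\le-\pi$ to
$$\frac1{P(x,1)}\int_x^{-\pi}\max\{P_x(s,1),0\}\,ds.$$
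This function increases where $U$ increases and decreases where $U$ decreases. It therefore suffices to bound it at $x=-2\pi j$, $j\ge1$. There it equals $(F(1)-F(t))/\sqrt{1-t}$, where $t=q^{2j}$ and
$$F(t)=\sum_{i\ge1}\Big(\sqrt{1+tq^{2i-1}}-\sqrt{1-tq^{2i}}\Big),\qquad F(1)=\Theta.$$
For $s,t\in[0,1]$ we have
$$\sqrt{1+ts}-1\ge(1-\sqrt{1-t})(\sqrt{1+s}-1),\qquad1-\sqrt{1-ts}\ge(1-\sqrt{1-t})(1-\sqrt{1-s}).$$
The first inequality follows from concavity and $t\ge1-\sqrt{1-t}$. The second follows by rationalizing and using $\sqrt{1-ts}\le\sqrt{1-t}+\sqrt{1-s}$. Summing gives $F(t)\ge(1-\sqrt{1-t})\Theta$, which proves (10).

By (ii), we can fix $\eta>0$ with $2\eta+(\delta+\eta)\Theta<\gamma$. Put $\sigma=\eta+(\delta+\eta)G/Q$, extended by $\sigma=\eta$ for $x\ge-\rho$. For large $n$, $\sigma$ is $C^1$, $\eta\le\sigma\le\gamma-\eta$, and
$$Q^2\sigma'-k\sigma=-\delta k_--\eta k_+.\tag{11}$$
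In particular $\sigma'=O(1)$. Let
$$V=H+\sigma(z)py+\tfrac12\gamma^2y^2\ \ge\ K(z).$$
From (7) and (8),
$$\dot V=-(\gamma-\sigma)p^2+(\sigma'p^2-k\sigma-ak)y^2-a\sigma'py^3+O(|py|+y^2).$$
On the level set $V=L$, $x\le-\rho$, we have $p^2=Q^2-2\sigma py-\gamma^2y^2$. Using (11) and $-ak\le\delta k_-$, we obtain there
$$\dot V\le-\eta p^2-\eta k_+y^2+O\big((|py|+y^2)(1+|\sigma'|y^2)\big).\tag{12}$$

If $x\le x_*$, then $y^2\le2z_n$ and $|p|$ is of order $\omega$, which is exponential in $z_n$. Thus $\dot V<0$. If $x_*\le x\le-\rho$, then $\sigma'=0$ and $k\ge\omega^{4/3}/C$. Thus $\dot V<0$ unless $y=p=0$.

A nonzero solution never has $y=p=0$, because $(y,p)$ solves a linear equation with locally bounded coefficients. For large $n$ it starts with $V<L$ and $z<z_n-\rho$. It cannot reach $z_n-\rho$ without reaching $V=L$, which (12) forbids. Lemma 2 completes the proof. ∎

## 3 Nonlinear PI control: unbounded solutions

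**Theorem 2.** *Fix $\vartheta\in(0,1)$ and $\bar c>0$. There are a smooth function $\chi:[0,\infty)\to[0,1]$ and a number $\ell>0$, depending only on $\vartheta$ and $\bar c$, with the following property. Let $\delta>0$, $b\neq0$ and*
$$f(y)=\big[\alpha_2-\delta\chi(y^2/2)\big]y,\tag{13}$$
*and let the gain satisfy Assumption 1. If*

*(i) $c\le\bar c$ and $\lambda\sqrt c\le\ell\delta$,*

*(ii) $\lambda+\alpha_2<1/\epsilon\le\lambda+\alpha_2+\vartheta\,\Theta(c)\delta$,*

*then the closed loop (1), (2) has a maximal solution for which $(y,u)$ is unbounded.*

**Remark 2.** For $c=0$, conditions (i) and (ii) reduce to (4). One plant therefore defeats all these gains, however thin its sector and however fast the actuator. If $\alpha_2<0$, that plant is exponentially stable without control. For $c>0$ and any $\epsilon,\lambda,\alpha_2$ satisfying (4), the conditions hold with $\bar c=c$ once $\delta$ is large. So no gain in Assumption 1 can replace those of (5) in [5, Theorem 1].

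The function $\chi$ will be eventually periodic. Since $y^2/2=z-w$, it supplies energy during part of each period of $w$ and removes energy during another part. We look for solutions that wait on a crest during the unfavourable part and climb to the next crest during the favourable part. The tools are energy integrals as in averaging theory [7] and shooting in the manner of Ważewski [8]. Everything needed is proved below.

Rescaling time by $\delta$, we assume $\delta=1$. Then $0<\gamma\le\vartheta\Theta(c)$. Put
$$g(y)=\chi(y^2/2)y,\qquad D=\gamma+g',\qquad\xi=p-g(y),\qquad E=\tfrac12\xi^2+K(z).$$
With $r=r_1-\gamma a+\lambda g'$, equation (7) gives
$$\dot y=\xi-\lambda y,\qquad\dot z=y\xi,\qquad\dot\xi=-D(y)\xi-(k(z)-r(y))y,\tag{14}$$
$$\dot E=-D\xi^2+ry\xi=-D\xi\dot y+(r-\lambda D)y\xi.\tag{15}$$

### 3.1 Choice of the nonlinearity

Let $\psi:\mathbb R\to[0,1]$ be smooth, $2\pi$-periodic and zero on a neighbourhood of $[\pi,2\pi]$. Set $\chi=0$ on $[0,4\pi]$ and $\chi=\psi$ on $[4\pi,\infty)$. Then $r=O(1+y^2)$. For $y^2\le8\pi$ we have $D=\gamma$ and $r=r(0)$.

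Given $S\in2\pi\mathbb N$, define the *phase* $\phi=w-z_n+S$, so that $x=\phi-S+y^2/2$. By (15), the relevant energy integral is
$$\Gamma(y;\phi,h)=-\int_0^yD(s)\,P(\phi-S+s^2/2,h)\,ds.$$
It is continuous, and odd in $y$. For $h\in[q^2,1]$, let $X(h)\in(x_*,0]$ solve $U=h$. Put
$$Y=\sqrt{2(S+X(h)-\phi)},\qquad Y_1=\sqrt{2(S-2\pi-\phi)},$$
$$\Pi(\phi,h)=\Gamma(Y;\phi,h),\qquad\Pi_0(\phi)=\Pi(\phi,q^2)-\Gamma(Y_1;\phi,q^2).$$
Thus $\Pi$ measures the energy gained between $y=0$ and the turning point. Likewise, $\Pi_0$ measures the energy gained between the crest $z_{n-1}$ and the turning point.

**Lemma 3.** *There are $\psi$, $\mu>0$ and $\phi_0\in(0,1/3)$, depending only on $\vartheta$ and $\bar c$, with the following property. For each $c\in[0,\bar c]$ and $0<\gamma\le\vartheta\Theta(c)$ there is $S\in2\pi\mathbb N$, $S\ge8\pi$, such that, for $\phi\in[0,3\phi_0]$ and $h\in[q^2,1]$:*

*(a) $\Pi(\phi,h)\ge\mu S^{3/2}$ and $\Pi_0(\phi)>0$;*

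*(b) $|\Gamma(y;\phi,q^2)|\le\Pi(\phi,q^2)$ whenever $x=\phi-S+y^2/2$ satisfies $x\le x_*$ and $U(x)=q^2$;*

*(c) $\Pi_0(0)>\Pi_0(2\phi_0)$ and $\min_{[0,\phi_0]}\Pi(\cdot,h)>\max_{[2\phi_0,3\phi_0]}\Pi(\cdot,h)$.*

*Proof. The case $c>0$.* Each term of (6) lies between $q^{2j-1}/3$ and $2q^{2j-1}$, so $1/(Cc)\le\Theta\le C/c$.

For $|x|\le\pi$ we have $1-U(x)\ge q(1-\cos x)$. Since $U(x-2\pi)=q^2U(x)$, it follows that $q^2-U(x)\ge(\sin^2x)/C$ for $x\le x_*$. As $P_x=-U'/P$ has the sign of $\sin x$, we get, apart from a possible isolated zero of $P$,
$$e^{cx}|\sin x|/C\le|P_x(x,h)|\le Ce^{cx}\qquad(x\le x_*).\tag{16}$$

Require $3\phi_0\le\operatorname{arccot}\bar c$, so that $\psi(x-\phi)=0$ on $[x_*,0]$. Integration by parts gives
$$\Pi=\int_{\phi-S+4\pi}^{x_*}\psi(x-\phi)\sqrt{2(S+x-\phi)}\,P_x\,dx-\gamma\int_0^YP\,dy.\tag{17}$$
Define
$$A_j(\phi,h)=P(\phi+\pi-2\pi j,h)-P(\phi-2\pi j,h),\qquad\bar\Pi=\sum_{j\ge1}A_j-\gamma\sqrt{2h}.$$
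With $\iota=\int_0^\pi(1-\psi)$ and $\tau=\iota+1/(cS)$, we claim that
$$\Big|\frac{\Pi}{\sqrt{2S}}-\bar\Pi\Big|\le\frac{C\tau}c,\qquad\Big|\frac{\Pi_0}{\sqrt{2S}}-A_1(\phi,q^2)\Big|\le C\tau.\tag{18}$$
After dividing (17) by $\sqrt{2S}$, there are three errors.

- Replacing $\sqrt{1+(x-\phi)/S}$ by $1$ and extending the integral to $-\infty$ costs at most $CS^{-1}\int_{-\infty}^0(1+|x|)e^{cx}dx\le C/(c^2S)$.
- Replacing $\psi$ by the periodic indicator of $(0,\pi)$ costs at most $C\iota/c$.
- In the last integral, $|P-\sqrt{2h}|\le Ce^{cx}\le Ce^{-cY(Y-y)/2}$ and $|Y-\sqrt{2S}|\le C/\sqrt S$. Replacing this term by $\gamma\sqrt{2h}$ costs at most $C\gamma/(cS)\le C/(c^2S)$.

For $\Pi_0$ only $x\ge-2\pi$ contributes, and $Y-Y_1\le C/\sqrt S$. The total error is then at most $C\iota+C(1+\gamma)/S$. This proves (18).

At $\phi=0$, direct evaluation gives
$$\bar\Pi(0,h)\ge\sqrt{2h}\,(\Theta-\gamma),\qquad\bar\Pi(0,q^2)-A_1(0,q^2)=\sqrt2\,q(\Theta-\gamma),\qquad A_1(0,q^2)\ge1/C.$$
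Here $\Theta-\gamma\ge(1-\vartheta)/(Cc)$. For $0<\phi\le3\phi_0$, (16) gives
$$q^{2j}\phi/C\le-\partial_\phi A_j\le Cq^{2j},\qquad\phi/(Cc)\le-\partial_\phi\bar\Pi\le C/c.$$
Choose $\phi_0$ small compared with $1-\vartheta$, and then $\tau_0\le1/4$ small compared with $\phi_0^2$. Take $\psi$ with $\iota\le\tau_0$, and the least $S\in2\pi\mathbb N$ with $S\ge8\pi$ and $cS\ge1/\tau_0$. Then (18) yields (c), together with
$$\Pi\ge\frac{(1-\vartheta)\sqrt S}{Cc},\qquad\Pi(\phi,q^2)>\Pi_0(\phi)>0.$$
Since $cS\le1/\tau_0+8\pi\bar c$, this proves (a). The only point in (b) is $x=-2\pi$, where $|\Gamma|=\Pi-\Pi_0$. So (b) holds too.

*The case $c=0$.* Keep the same $\psi$ and $\phi_0$. Now $h=1$ and $P=2|\sin(x/2)|$. The increment of $\Gamma$ over $\{y\ge0:2\pi i\le\phi+y^2/2\le2\pi(i+1)\}$ does not depend on $S$. By integration by parts it is, uniformly in $\phi$ as $i\to\infty$,
$$\Gamma_i=\sqrt{4\pi i}\,J(\phi)+O(i^{-1/2}),\qquad J(\phi)=\int_0^\pi\psi(s)\cos\frac{s+\phi}2\,ds.$$
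On $[0,1]$, $J$ is strictly decreasing and exceeds $1/2$. As $S\to\infty$,
$$\Pi=\sum_{0\le i<S/2\pi}\Gamma_i\sim\frac{\sqrt2}{3\pi}S^{3/2}J(\phi),\qquad\Pi_0\sim\sqrt{2S}\,J(\phi).$$
So (a) and (c) hold for large $S$, after decreasing $\mu$ if necessary. The values in (b) are, up to sign, shorter partial sums of the same series. Its terms are eventually positive and its sum is infinite, so (b) also holds for large $S$. ∎

### 3.2 A line of initial conditions

Fix $\psi$ and $S$ as in Lemma 3. **Until the end of the proof of Theorem 2, we suppose that every solution is regulated.** By Lemma 2 it suffices to derive a contradiction.

**Lemma 4.** *There is $y_0>0$ such that the solutions with $y(0)=y_0$ and $\xi(0)=\theta$ have the following property. Each $\theta$ has a neighbourhood on which $z$ is uniformly bounded and $y^2<8\pi$ after a common time $t_0$.*

*Proof.* Choose $R$ so that $B_{j-1}=\max_{[0,z_{j-1}]}K$ and $B_j-B_{j-1}>4\pi|r(0)|$ whenever $z_j\ge R$. We first show that $w_\infty=\lim w>R$ if $y_0$ is large.

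By (9), the function $\mathcal H=\zeta^2/2+K(z)-\epsilon^{-1}\int_0^yf$ satisfies
$$\dot{\mathcal H}=\big[(\alpha+\lambda-1/\epsilon)k-(\alpha-1/\epsilon)\alpha/\epsilon\big]y^2=O(1+\beta(z))\,\dot w.$$
Suppose $w_\infty\le R$, and let $Z(t)=\sup_{s\ge t}z(s)$. If $Z(t)$ is large, then after time $t$ the solution visits a crest $z_j\in(Z(t)-3\pi,Z(t))$, because $z\to w_\infty$. There $\mathcal H\ge B_j-O(z_j)$, which is at least a fixed positive multiple of $\beta(Z(t))$. Since $\mathcal H\to K(w_\infty)$, we obtain
$$\beta(Z(t))\le M+M\int_t^\infty\beta(Z)\,\dot w\,ds\qquad(t\ge0),$$
with $M$ independent of the solution. Gronwall's inequality gives $\beta(y_0^2/2)\le Me^{MR}$. Fix $y_0$ violating this bound.

Given $\theta$, take $z_j\in[w_\infty+2\pi,w_\infty+4\pi)$. Then $K(w_\infty)\le B_{j-1}$. By the choice of $R$, at a large time $t_0$ we have
$$z<z_j,\qquad w>z_j-4\pi,\qquad E-r(0)z<B_j-r(0)z_j.$$
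These inequalities persist for nearby $\theta$. After $t_0$, as long as $z\le z_j$, we have $y^2<8\pi$, and (15) shows that $E-r(0)z$ does not increase. Hence $z$ never reaches $z_j$ after $t_0$. ∎

### 3.3 From one crest to the next

For the solutions of Lemma 4, let $T_n(\theta)$ be the first time at which $z=z_n+1$. Call $\theta$ *early at $n$* if $T_n<\infty$ and $w(T_n)<z_n-S+\pi$.

**Lemma 5.** *There is $\ell=\ell(\vartheta,\bar c)>0$ such that, if $\lambda\sqrt c\le\ell$, the following holds for all large $n$. Whenever $\theta^\circ>0$ is early at $n-1$, some $\theta\in(0,\theta^\circ]$ is early at $n$.*

*Proof.* **Step 1: local estimates.** Consider times $t\le T_n$ with $-5\le\phi\le1$. At these times $y,D,r=O(1)$ and $|K|\le C\omega^2$. Call a time interval *short* if its length is $O(\omega^{-1/3})$. A *flight* is a maximal interval on which $|\xi|>\omega^{1/3}$.

On a flight $y$ is monotone and $|\dot y|\ge|\xi|/2$, so flights are short. By (15), along a flight
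$$dE/dy=O(|\xi|)=O(\omega+|E|/\omega).$$
At its start, $|E|\le C\omega^2$. By Gronwall's inequality, $E$ changes by $O(\omega)$ along it. Hence $|\xi|\le C\omega$ whenever $-4\le\phi\le1$. In this range we have three facts.

**(E1)** *If $\xi$ does not change sign on a short interval $[t_1,t_2]$, then*
$$E(t_2)-E(t_1)=\omega\operatorname{sgn}(\xi)\big[\Gamma(y(t_2))-\Gamma(y(t_1))\big]+o(\omega)=O(\omega),$$
*where $\Gamma=\Gamma(\cdot\,;\phi(t_1),E(t_1)/\omega^2)$.*

Indeed, $\int|\xi|\,dt=|\int(\dot y+\lambda y)\,dt|=O(1)$, and so $\int|\dot y|\,dt=O(1)$. Thus $E$ varies by $O(\omega)$ and $\phi$ by $o(1)$. By Lemma 1, $|\xi|/\omega=P+o(1)$, with phase and energy frozen at $t_1$. Now integrate the second form of (15).

**(E2)** *Let $\nu=\xi\operatorname{sgn}y$, so that $\dot z=|y|\nu$. While $x\in[-3\pi,1]$ stays at distance at least $d\ge\rho$ from $\pi\mathbb Z$, we have $-\operatorname{sgn}(k)\dot\nu\ge\omega^2d/C$. Such a stay lasts at most $C/(\omega d)$, and is therefore short.*

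This follows from (14), because $|y|\ge1$, $|k|\ge\omega^2d/C$ and $D\xi=O(\omega)$.

**(E3)** *Suppose that $|z-z_j|\le\rho$ and $E\ge B_j+\omega^{3/4}$, where $j=n-1$ or $n$. In each time direction, the solution leaves this strip in a short time and without a zero of $\nu$.*

Indeed, $dE/dz=O(\omega)$ while $\nu\ne0$. So $E$ changes by only $O(\omega^{1/3})$ in the strip, and $|\nu|\ge\omega^{1/3}$ there.

**Step 2: an interval of waiting solutions.** Write $T=T_{n-1}$. Let $T^-$ be the last time before $T$ at which $z=z_{n-1}-1$.

At $z=z_{n-1}\pm1$ we have $|r|=O(z_n)=o(|k|)$, whatever the phase. If $\dot z=0$, then $\ddot z=\xi^2$ when $y=0$, and $\ddot z=(r-k)y^2$ when $\xi=0$. A tangency at $T$ would therefore be a strict local minimum of $z$, which is impossible. So $\{\theta:T<\infty\}$ is open, and $T$ is continuous on it.

Let $\mathcal C$ be the set of $\theta$ with $T<\infty$ and $\phi(T)\le2\phi_0$. On $\mathcal C$ we have $y(T^-)\ne0$. A tangency at $T^-$ would then be a strict local maximum, which is also impossible. So $T^-$ is continuous on $\mathcal C$.

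On $\mathcal C$ we also have $y(T)^2>8\pi$. By Lemma 4, $T$ is bounded along any convergent sequence of points of $\mathcal C$. Hence $\mathcal C$ is closed. For large $n$, $0\notin\mathcal C$.

We claim that
$$\phi(T^-)\ne-\pi\quad\text{on }\mathcal C.\tag{19}$$
Otherwise, let $t_2$ be the first time after $T^-$ with $z=z_{n-1}-\rho$. By (E2), $[T^-,t_2]$ is short and $\nu\ge0$ on it. By (E1), $E\ge B_{n-1}-O(\omega)$ there. Thus $\nu\ge\omega/C$ until $z$ reaches $z_{n-1}-1/2$, and $\int\xi^2dt$ over this part is at least a fixed positive multiple of $\omega$.

Let $t_1$ be the start of the flight containing $T^-$. On $[t_1,t_2]$ we have $\phi=-\pi+o(1)$. By the support of $\psi$, this gives $ak\ge0$. So (8) shows that $H$ decreases by at least a fixed positive multiple of $\omega$. But
$$H(t_1)\le B_{n-1}+O(\omega^{2/3}),\qquad H(t_2)\ge K(z_{n-1}-\rho)=B_{n-1}-O(\omega^{2/3}).$$
This contradiction proves (19).

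Let $[\theta_1,\theta^\circ]$ be the component of $\mathcal C\cap[0,\theta^\circ]$ containing $\theta^\circ$. Then $\theta_1>0$, and $\phi(T)=2\phi_0$ at $\theta_1$. At $\theta^\circ$ we have $\phi(T^-)\le\phi(T)<-\pi$. By (19), $\phi(T^-)<-\pi$ on the whole component. Let $\theta_2$ be its smallest point with $\phi(T)=0$, and put $I=[\theta_1,\theta_2]$. For $\theta\in I$, we have $\phi(T)\in[0,2\phi_0]$, and $T-T^-$ is bounded below independently of $n$.

For $\theta\in I$, let $t'$ be the last time before $T$ with $z=z_{n-1}+\rho$. By (E2), $[t',T]$ is short and $\nu\ge0$ on it. If $E(t')\ge B_{n-1}+\omega^{3/4}$, then (E3) and (E2), applied backwards, would make $[T^-,T]$ short. Therefore
$$E(t')=B_{n-1}+o(\omega).\tag{20}$$

**Step 3: the swings.** Let $\theta\in I$. Let $s_0$ be the first time after $T$ at which $\xi=0$ or $x=-\rho$. Write $E_i=E(s_i)$. If $E_i<L$, let $s_{i+1}$ be the next such time.

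By (20) and (E1), $T$ lies in a flight on which $E=B_{n-1}+O(\omega)$. This flight carries the solution past $x_*$. By (E2), $[t',s_0]$ is short, and $\nu\ge0$ on it. The value of the energy forces $x(s_0)=X(q^2)+o(1)$. Hence (E1) gives
$$E_0=B_{n-1}+\omega\Pi_0(\phi(T))+o(\omega).\tag{21}$$

Suppose inductively that $E_0\le E_i<L$, $\phi(s_i)\le3\phi_0$ and $x(s_i)=X(h_i)+o(1)$, where $h_i=\max\{q^2,E_i/\omega^2\}$. Then $\xi(s_i)=0$. By (E2), the solution descends to $x_*$ in a short time, and by (E1) it is then in a flight.

This flight cannot end before $x$ has risen above $x_*$ again. At such an end we would have $E\le B_{n-1}+\omega^{2/3}$ and $U(x)=h_i+o(1)$. The latter forces $h_i=q^2+o(1)$ and places $(\phi,y)$ within $o(1)$ of the compact set in Lemma 3(b). Then (E1) and Lemma 3(b) give $E\ge E_i-o(\omega)\ge E_0-o(\omega)$. This contradicts (21) and Lemma 3(a).

Thus $y$ changes sign and the solution passes $x_*$ upwards. By (E2), the *swing* $[s_i,s_{i+1}]$ is short, and $\xi$ keeps its sign on it. Again the energy forces $x(s_{i+1})=X(h_i)+o(1)$. Since $\Gamma$ is odd,
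$$E_{i+1}=E_i+2\omega\Pi(\phi(s_i),h_i)+o(\omega)\ \ge\ E_i+m\omega,\qquad m=\mu S^{3/2}.\tag{22}$$
The induction continues as long as $E_i<L$ and $\phi(s_i)\le3\phi_0$.

**Step 4: drift of the phase.** Let $d_i=\min\{E_i-B_{n-1},B_n-E_i\}$. By (E1), there is a constant $A\ge m$ such that $|E-E_i|\le A\omega/2$ during each swing. By (22), only $O(1)$ swings have $d_i<A\omega$. Their total duration is $o(1)$.

Consider a swing with $d_i\ge A\omega$. While $x\le x_*$, we have $\xi^2\ge d_i$ and $|y|\le\sqrt{2S}$. This part lasts at most $C\sqrt{S/d_i}$. While $x\ge x_*$, we have $B_n-K\ge d_i/2$, so $|x|\ge\sqrt{d_i}/(C\omega)$. By (E2), these two parts last at most $C/\sqrt{d_i}$.

The $E_i$ are spaced by at least $m\omega$. The total duration of all the swings constructed so far is therefore at most
$$o(1)+C\sqrt S\sum_{1\le j\le(B_n-B_{n-1})/(m\omega)}(jm\omega)^{-1/2}\ \le\ \frac{C\sqrt{S(1-q^2)}}m+o(1).$$
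Since $\dot\phi\le2\lambda S$ and $1-q^2\le2\pi c$, the phase has advanced since $T$ by at most $C\lambda\sqrt c/\mu+o(1)$. With this $C$, set
$$\ell=\mu\phi_0/(2C).$$
The advance is then less than $\phi_0$, so the restriction $\phi\le3\phi_0$ never stops the induction. It ends at a first index $N=N(\theta)\ge0$ with $E_N\ge L$. At time $s_N$ we have $x=-\rho$ and $\nu\ge0$.

**Step 5: some solution crosses the crest.** Suppose that $E_N\ge B_n+\omega^{3/4}$ for some $\theta\in I$. By (E3) and (E2), this solution reaches $x=1$ after a further short time. Then $\phi(T_n)<1$, so $\theta$ is early at $n$. It remains to exclude the alternative, in which
$$E_N=B_n+o(\omega)\quad\text{for all }\theta\in I.\tag{23}$$

At each $s_i$, either $\nu=0$ and $\dot\nu<0$, or $x=-\rho$ and $\dot x>0$. So $\min\{\nu,-\rho-x\}$ changes sign strictly there. It follows that $s_i$ and $E_i$, for $i\le N(\theta)$, are defined and continuous near $\theta$. In particular, $N(\theta')\ge N(\theta)$ for nearby $\theta'$.

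By (22) and (23), every energy before the last is at most $B_n-m\omega/2<L$. By continuity of $E_{N(\theta)}$, this rules out $N(\theta')>N(\theta)$. So $N$ is constant on $I$.

Now compare the two ends of $I$. Put
$$\Pi^*(h)=\min_{[0,\phi_0]}\Pi(\cdot,h)+\max_{[2\phi_0,3\phi_0]}\Pi(\cdot,h),\qquad\Psi(E)=\frac1\omega\int_{B_{n-1}}^E\frac{ds}{\Pi^*(s/\omega^2)},$$
where $\Pi^*$ is extended continuously by constants outside $[q^2,1]$. By (22),
$$\Psi(E_{i+1})-\Psi(E_i)=\frac{2\Pi(\phi(s_i),h_i)}{\Pi^*(h_i)}+o(1).$$
At $\theta_2$ the phases lie in $[0,\phi_0]$, so by Lemma 3(c) every such increment exceeds $1$. At $\theta_1$ they lie in $[2\phi_0,3\phi_0]$, so every increment is less than $1$.

By (21) and Lemma 3(c), $\Psi(E_0(\theta_2))-\Psi(E_0(\theta_1))$ has a positive lower bound independent of $n$. Both solutions make $N$ swings, so the same bound holds for $\Psi(E_N(\theta_2))-\Psi(E_N(\theta_1))$. But (23) makes this difference $o(1)$, a contradiction. ∎

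*Proof of Theorem 2.* Fix $n_0$ so large that Lemma 5 applies to all $n>n_0$ and $z_{n_0}>S+y_0^2/2$. While $z\le z_{n_0}+1$, (14) gives $\dot\xi=O(1+|\xi|)$. So for large $\theta$, the output reaches any fixed level, or $z$ reaches $z_{n_0}+1$, within time $O(1/\theta)$. Hence $T_{n_0}=O(1/\theta)$ and $w(T_{n_0})=O(1/\theta)$. Some $\bar\theta>0$ is therefore early at $n_0$.

By Lemma 5, for every $n\ge n_0$ some $\theta\in[0,\bar\theta]$ is early at $n$. By Lemma 4 and compactness, however, $z$ is uniformly bounded over $[0,\bar\theta]$. This contradiction shows that some solution is not regulated. By Lemma 2, its state $(y,u)$ is unbounded. ∎

For a given controller and sector, let $\epsilon^*$ be the supremum of the $\epsilon_0\ge0$ such that all solutions are regulated for all $\epsilon\in(0,\epsilon_0)$, all $b\ne0$ and all continuous $f$ satisfying (3).

**Corollary 1.** *Let $\alpha_1<\alpha_2$ and let Assumption 1 hold.*

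*(a) $\epsilon^*>0$ if and only if $c>0$.*

*(b) If $c>0$ and $\alpha_2\ge0$, then $1/\epsilon^*\to\alpha_2+\Theta(c)\delta$ as $\lambda\to0$. In particular, no smaller number can replace $\Theta(c)$ in Theorem 1.*

*(c) For a fixed sector, fixed $\lambda$ and any family of gains with $c\to0^+$,*
$$\epsilon^*\sim\frac{\pi}{\sqrt2-\ln(1+\sqrt2)}\cdot\frac c{\alpha_2-\alpha_1}.$$

*Proof.* Part (a) is immediate from the two theorems. They also give
$$\lambda+\alpha_2+\vartheta\Theta\delta\le1/\epsilon^*\le\lambda+\alpha_2+\Theta\delta$$
whenever $0<c\le\bar c$, $\lambda\sqrt c\le\ell\delta$ and the left side is positive. Take the stated limits and then let $\vartheta\to1$. For (c), comparison of (6) with an integral gives
$$\Theta(c)\sim\frac1{2\pi c}\int_0^1\frac{\sqrt{1+t}-\sqrt{1-t}}t\,dt=\frac{\sqrt2-\ln(1+\sqrt2)}{\pi c}.\qquad∎$$

**Remark 3.** The slope of (13) is unbounded. This is unavoidable for a $C^1$ plant that fails for arbitrarily small $\epsilon$. Suppose that $f'$ is bounded and $\epsilon(\lambda+\sup f')<1$. Then (15) holds with $g=\alpha_2y-f$, $\inf D>0$ and $r$ bounded. Hence $\dot E\le O(\dot w)$ and $K(z)\le E(0)+O(z)$, so $z$ is bounded by Lemma 1.

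## 4 Examples

We apply the theorems to the two systems simulated in [5].

### 4.1 Linear system

The first has $f(y)=0.8y$, $b=0.05$, $\lambda=0.15$ and $\kappa(z)=z^2\cos z$. It is regulated for every $\epsilon<1/0.95$ by [5, Corollary 1]. Replace $f$ by $[0.8-\delta\chi(y^2/2)]y$ with any $\delta>0$. This leaves the plant unchanged near the origin and never increases its growth rate. By Theorem 2, the loop now has an unbounded solution for every $\epsilon<1/0.95$.

### 4.2 Nonlinear system

The second has sector $[-3,9]$, $\lambda=0.5$ and $\epsilon=0.1$. It is controlled in [5] with $\kappa(z)=(e^{z^2/10}-1)\cos z$. From (6), $\Theta\le(q/2+q^2)/(1-q^2)$, so $\Theta(1)<0.024$ and
$$\epsilon[\lambda+\alpha_2+\Theta(1)\delta]<0.979.$$
By Theorem 1, the gain $(e^z-1)\cos z$ already regulates every plant in this sector.

## 5 Conclusions

Among the gains of Assumption 1, a positive exponential rate is necessary and sufficient for nonlinear PI control to tolerate fast first-order actuators over a sector of positive width. A finite rate $c$ adds the term $\Theta(c)(\alpha_2-\alpha_1)$ to the sufficient actuator bandwidth, and the constant $\Theta(c)$ is optimal.

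Two questions remain open. The exact margin for fixed $\lambda$ and $c>0$ is not determined here. Also, Theorem 2 gives the existence of an unbounded solution but not the size of the set of such solutions, which may have measure zero.
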